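# The cost of sampling from boxes in stochastic filter methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study filter methods which draw each sample point uniformly from an axis-parallel box containing a filter point. The rules for choosing boxes and pruning the filter are arbitrary, but restarts and dominated control points are excluded. The problems are convex, posed on $[0,1]^n$ with $n\ge2$, and have Lipschitz constant one in the infinity norm. For fixed $n$, the best worst case expected cost of placing an $\epsilon$-solution in the filter is shown to be of order $\epsilon^{-(n-1)}$, against $\epsilon^{-n}$ for pure random search. The lower bound is exponential in $n$ once $\epsilon$ is a small multiple of $1/n$, so no cutting rule makes F-OSCARS polynomial on convex problems. If the sampling regions are products of convex sets over $p$ fixed blocks of coordinates, the order is $\epsilon^{-(p-1)}$, up to one logarithmic factor.

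**Keywords** Filter · Accelerated random search · OSCARS · Lower bound · Non-smooth convex optimization

## 1 Introduction

We are concerned with the cost of solving

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1}$$

by random search, where $\Omega=[0,1]^n$, and $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^q$ are black boxes.

Price, Reale and Robertson [15] approach (1) with a filter [4], which is a set of sample points none of which dominates another in objective value and constraint violation. They prove almost sure convergence for a general template, without a rate. Their method F-OSCARS picks a control point from the filter and samples from a box containing it. Like its predecessors, accelerated random search (ARS) [1] and OSCARS [14], it shrinks the box after a failure. They attribute its curse of dimensionality to cutting one face at a time, suggest cutting more faces as a remedy, and point to further unexplored methods of ARS type.

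This paper determines what all such changes can achieve on convex Lipschitz problems. Let $N(\epsilon)$ be the least worst case expected number of iterations needed for accuracy $\epsilon$, over all rules for choosing control points and boxes and for pruning. For $n\ge2$ and $\epsilon\le(8\cdot10^5n)^{-1}$ we prove

$$\frac1{12n}\left(\frac{1}{8\cdot10^5\,n\epsilon}\right)^{n-1}\le N(\epsilon)\le 700\left(\frac4\epsilon\right)^{n-1}. \tag{2}$$

Thus the best box rule saves exactly one power of $1/\epsilon$ over pure random search. We also locate the cause. If the coordinates are sampled in $p$ independent blocks, each from an arbitrary convex set, the exponent is $p-1$.

Without restrictions on sampling, convex problems can be solved from polynomially many function values [11,12], and lower bounds are correspondingly polynomial [9]. For smooth strongly convex objectives, even sampling around the best point at several scales has polynomial cost in the dimension and condition number [6].

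Kinks are a known source of trouble. Coordinate search can stall on a diagonal ridge [10], and the (1+1) evolution strategy with success based step sizes can converge prematurely on a ridge [5]. Probabilistic direct search can fail on convex functions when it polls too few directions [7]. These results are the closest to ours, and the idea of using a ridge comes from [5,10], but they concern particular polling or step size rules. Doerr and Lengler [3] bound whole classes of elitist methods, working on bit strings with restricted memory.

Here a method has unlimited memory and may keep many filter points. It may also use thin off-centre boxes to steer along the ridge. The main step is to show that it cannot steer far, even after it has learnt where the solution is.

Section 2 defines the methods and the hard problems. The lower bound is proved in Sect. 3, and algorithms attaining its exponent are given in Sect. 4. Section 5 applies the bound to existing methods, and Sect. 6 concludes.

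## 2 Theoretical development

**Definition 1** The class $\mathcal C_n$ consists of the feasible problems (1) in which $f$ and every $g_i$ are convex and 1-Lipschitz in the infinity norm. The optimal value is $f^*$. A point $x$ is an *$\epsilon$-solution* if $f(x)\le f^*+\epsilon$ and $g_i(x)\le\epsilon$ for all $i$.

Throughout, $0<\epsilon<1$. If $x^*$ solves (1), then the cube

$$S=x^*+\epsilon(\Omega-x^*) \tag{3}$$

consists of $\epsilon$-solutions. Pure random search therefore needs at most $\epsilon^{-n}$ samples on average. Equality holds for $f=\|x\|_\infty$ and $g=0$.

As in [15], the constraint violation $\theta$ is a continuous strictly increasing function of a norm of $[g]_+$, and is zero at feasible points. A point $y$ *dominates* $z$ if $f(y)\le f(z)$ and $\theta(y)\le\theta(z)$, with at least one inequality strict.

Fix a partition of the coordinates into $p$ blocks, the largest having $d$ members. A *region* is a set $B=B_1\times\dots\times B_p\subseteq\Omega$, where $B_j$ is a compact convex set in the coordinates of block $j$. Regions may have empty interior, and uniform sampling refers to volume in the affine hull. When $p=n$ the regions are the axis-parallel boxes.

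**Algorithm 1** *The general $p$-block filter method.*

1. Draw $x^{(0)}$ from any distribution on $\Omega$, evaluate $f$ and $g$ there, and set $F_0=\{x^{(0)}\}$ and $k=1$.
2. Choose a control point $c\in F_{k-1}$ and a region $B$ containing $c$.
3. Draw $x^{(k)}$ uniformly from $B$, and evaluate $f$ and $g$ there.
4. Let $F_k$ be any non-empty subset of the undominated points of $F_{k-1}\cup\{x^{(k)}\}$. Increase $k$ by one and return to step 2.

All choices may be random, and may depend measurably on $\epsilon$ and on every earlier point and function value. The method has no other information about the problem. Step 4 allows any pruning. It also covers the rule in [15] which compares highly infeasible points by $\theta$ alone, since that rule enlarges the dominance relation and keeps it transitive.

**Definition 2** The *hitting time* $H$ is the least $k$ for which $F_k$ contains an $\epsilon$-solution. For the given partition, $N(\epsilon)$ is the infimum, over all methods of the form of Algorithm 1, of $\sup_{\mathcal C_n}\mathbb E[H]$.

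*Example 1* Let $p\ge2$. Pick one coordinate from each block, and number these $x_1,\dots,x_p$. Put

$$M=\max_{j\le p}x_j,\qquad m=\min_{j\le p}x_j,\qquad R=M-m,\qquad t=\tfrac12(M+m).$$

Then $R$ measures distance from the ridge $x_1=\dots=x_p$, and $t$ measures position along it. For $0<\delta\le\frac12$ and $0<s<1$, take $q=1$ and

$$f_s=\tfrac14\max\{2R-\delta,\;R-\delta(t-s)\},\qquad g_s=\tfrac14\max\{2R-\delta,\;R+\delta(t-s)\}. \tag{4}$$

The functions $R$ and $R\pm\delta t=(1\pm\delta/2)M-(1\mp\delta/2)m$ are convex and 2-Lipschitz, and the origin is strictly feasible. Hence the problem lies in $\mathcal C_n$. A feasible point has $\delta(s-t)\ge R$, and so $f_s\ge R/2\ge0$. Both functions vanish at $(s,\dots,s)$, which gives $f^*=0$. On the ridge $f_s=-g_s$, so the objective and the constraint are in conflict.

The lower bound uses only three properties of this example.

**Lemma 3**

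(a) *If $R(x)\ge2\delta$, then $f_s(x)=g_s(x)=(2R(x)-\delta)/4\ge3\delta/4$ for every $s$. If $R(x)<2\delta$, both values are less than $3\delta/4$.*

(b) *Every $\epsilon$-solution satisfies $|t-s|\le4\epsilon/\delta$.*

(c) *For all $z\in F_k$ and $y\in F_{k-1}\cup\{x^{(k)}\}$,*

$$R(z)\le R(y)+\delta\,|t(z)-t(y)|. \tag{5}$$

*Proof* Part (a) follows from $|t-s|\le1$, and (b) from $4\max\{f_s,g_s\}\ge R+\delta|t-s|$. If (5) fails, every expression inside the maxima in (4) is strictly smaller at $y$ than at $z$. Then $y$ dominates $z$, contrary to step 4. □

## 3 Filters and the lower bound

By Lemma 3(a), a method learns nothing about $s$ until it comes close to the ridge. At that moment all its earlier points become dominated. We show that it can then move along the ridge in only two ways. It can use a narrow region, which on average draws the filter closer to the ridge and so shortens later steps. Otherwise it must use a wide region, from which almost every sample is rejected.

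### 3.1 A single iteration

Fix $T\ge1$, put $K=3(n+1)(T+1)$, and assume $K\delta\le\frac14$. Consider one iteration on Example 1, with old filter $F$, control point $c$, region $B$, sample $x$ and new filter $F'$. In this subsection, probabilities are conditional on everything up to the choice of $B$.

For $j\le p$ let $[\ell_j,u_j]$ be the range of $x_j$ over $B$. Put $a=\max_j\ell_j$ and $b=\min_ju_j$. Every $y\in B$ has $M(y)\ge a$ and $m(y)\le b$, and so

$$R(y)\ge a-b\qquad\text{and}\qquad a-\tfrac12R(y)\le t(y)\le b+\tfrac12R(y). \tag{6}$$

Define

$$\sigma=\frac{R(c)+b-a}{1-\delta}\ge0,\qquad r=R(c)+\delta\sigma,\qquad C=\{y\in B:R(y)\le r\}.$$

The set $C$ is convex and contains $c$, and $\sigma=r+b-a$. By (6), the values of $t$ on $C$ lie in the interval

$$[t^-,t^+]=[a-r/2,\;b+r/2],$$

which has length $\sigma$. Call the iteration *wide* if $b-a>Tr$, and *narrow* otherwise.

**Lemma 4**

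(a) *If $x\notin C$, then $F'\subseteq F$.*

(b) *In a wide iteration, $\mathbb P(x\in C)\le p\,(d/T)^{p-1}$.*

(c) *In a narrow iteration, $K\,\mathbb E\big[(r-R(x))\mathbf 1_{x\in C}\big]\ge3\sigma\,\mathbb P(x\in C)$.*

*Proof* (a) Let $R(x)=r+e$ with $e>0$. By (6), $|t(x)-t(c)|\le\sigma+e/2$. On the other hand $R(x)-R(c)=\delta\sigma+e$. Thus (5) fails for $z=x$ and $y=c$, and so $x\notin F'$.

(b) The variables $x_1,\dots,x_p$ are independent, and $u_j-\ell_j\ge b-a>Tr$. The density of $x_j$ is at most $d/(u_j-\ell_j)$. To see this, take a section of $B_j$ on which $x_j$ is constant and the density is $\rho$. Join it to points of $B_j$ with $x_j=\ell_j$ and $x_j=u_j$. The two cones lie in $B_j$ and have total probability $\rho(u_j-\ell_j)/\dim B_j$, which cannot exceed one.

If $R(x)\le r$, then for some $i\le p$ the other $p-1$ variables all lie in $[x_i,x_i+r]$. Given $x_i$, this has probability at most $(d/T)^{p-1}$. Summing over $i$ gives (b).

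(c) There is a point $x^\circ\in B$ with $R(x^\circ)\le\max\{a-b,0\}$. Indeed, if $a\le b$ then every $[\ell_j,u_j]$ contains $a$, and if $a>b$ then every $[\ell_j,u_j]$ meets $[b,a]$. Since $B$ is a product, these coordinates can be chosen separately. Narrowness gives $\sigma\le(T+1)r$, and hence

$$r-R(x^\circ)\ge\min\{\sigma,r\}\ge\frac{\sigma}{T+1}.$$

We now use the homothety argument from the analysis of pure adaptive search [13]. For $0\le\lambda\le1$, the set $\lambda x^\circ+(1-\lambda)C$ lies in $C$ and has probability at least $(1-\lambda)^n\,\mathbb P(x\in C)$. Convexity of $R$ gives $r-R\ge\lambda\sigma/(T+1)$ on this set. Integration over $\lambda$ yields

$$\mathbb E\big[(r-R(x))\mathbf 1_{x\in C}\big]\ge\frac{\sigma\,\mathbb P(x\in C)}{(n+1)(T+1)}. \qquad\square$$

The reach of a filter in the two directions along the ridge is measured by

$$V^\pm(F)=\max_{z\in F}\{\pm t(z)+KR(z)\}.$$

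Every $z\in F$ satisfies $-V^-(F)\le t(z)\le V^+(F)$. In particular $V^++V^-\ge0$. Write $\Delta^\pm=V^\pm(F')-V^\pm(F)$. The next lemma shows that, in a narrow iteration, the expected loss of reach is at least twice the expected gain.

**Lemma 5** *In a narrow iteration, $\mathbb E\big[\Delta^\pm+[\Delta^\pm]_+\big]\le0$ for each sign.*

*Proof* We treat $\Delta^+$. The other case is identical, with $-t$ in place of $t$ and $[-t^+,-t^-]$ in place of $[t^-,t^+]$.

Suppose first that some $y\in F$ has $t(y)\ge t^+$. If $F'\subseteq F$ then $\Delta^+\le0$. Otherwise $x\in F'$, and $x\in C$ by Lemma 4(a), so $t(x)\le t(y)$. Now (5) gives

$$t(x)+KR(x)\le t(y)+KR(y)-(1-K\delta)\big(t(y)-t(x)\big)\le V^+(F).$$

Thus $\Delta^+\le0$ for every sample $x$.

Suppose instead that $t<t^+$ on $F$. Let $x\in C$ and $z\in F'$. Then $t(z)\le t^+$ and $|t(z)-t(x)|\le t^+-t(z)+\sigma$. Using (5) with $y=x$, and $K\delta\le1$, we get

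$$t(z)+KR(z)\le t^++K\delta\sigma+KR(x).$$

Also $V^+(F)\ge t(c)+KR(c)\ge t^-+Kr-K\delta\sigma$. Subtracting, and using $K\delta\le\frac14$, gives

$$\Delta^+\le\tfrac32\sigma-K\big(r-R(x)\big).$$

Hence $\Delta^++[\Delta^+]_+\le3\sigma-K(r-R(x))$ when $x\in C$. When $x\notin C$ we have $\Delta^+\le0$. Lemma 4(c) completes the proof. □

### 3.2 The whole run

**Theorem 6** *Let $p\ge2$, $0<\eta<1$ and $\epsilon\le\eta^3/(10^5n)$. For every $p$-block filter method there is a problem of the form (4) on which, with probability at least $1-\eta$,*

$$H>k_0:=\frac{\eta}{3p}\left(\frac{\eta^3}{10^5\,n\,d\,\epsilon}\right)^{p-1}.$$

*Proof* Set

$$\delta=\frac{48\epsilon}{\eta},\qquad T=\frac{\eta^3}{10^5n\epsilon},\qquad w=4K\delta.$$

Then $\delta<\frac12$ and $T\ge1$. Since $(n+1)(T+1)\le3nT$, we have $w\le36nT\delta<\eta^2/42$. In particular $K\delta\le\frac14$. Draw $s$ uniformly from $(0,1)$, independently of the method's random numbers.

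Let $\tau$ be the first index with $R(x^{(\tau)})<2\delta$. By Lemma 3(a), all earlier points have $g_s\ge3\delta/4>\epsilon$, and so $H\ge\tau$. The values at those points do not involve $s$. Therefore $\tau$, and the point $y=x^{(\tau)}$ when $\tau$ is finite, are independent of $s$. The same lemma shows that $y$ dominates every earlier point, so $F_\tau=\{y\}$.

Call an iteration after $\tau$ an *escape* if it is wide and its sample lies in $C$. For $k\ge\tau$, let $\Gamma_k$ be the sum of $[\Delta^+]_++[\Delta^-]_+$ over iterations $\tau+1,\dots,k$, and put

$$Y_k=V^+(F_k)+V^-(F_k)+\Gamma_k.$$

From the first escape onwards, hold $Y_k$ and $\Gamma_k$ at the values they had just before it.

Condition on $s$ and on the run up to a finite $\tau$. In a narrow iteration the expected change in $Y_k$ is non-positive, by Lemma 5. In a wide iteration either an escape freezes $Y_k$, or $F'\subseteq F$ and $Y_k$ cannot increase. Thus $Y_k$ is a supermartingale, with $Y_k\ge\Gamma_k\ge0$ and $Y_\tau=2KR(y)\le w$. By monotone convergence, $\Gamma=\lim_k\Gamma_k$ has conditional expectation at most $w$. From iteration $\tau$ until just before the first escape, every filter point $z$ satisfies

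$$|t(z)-t(y)|\le KR(y)+\Gamma\le w/2+\Gamma.$$

This and Lemma 3(b) show that $H\le k_0$ requires $\tau<\infty$ and one of the following events.

1. An escape occurs by iteration $k_0$. By Lemma 4(b), this has probability at most $k_0\,p\,(d/T)^{p-1}=\eta/3$.
2. $\Gamma\ge3w/\eta$. By Markov's inequality, this has probability at most $\eta/3$.
3. $|s-t(y)|\le4\epsilon/\delta+w/2+3w/\eta$. As $s$ is independent of $y$, this has probability at most $8\epsilon/\delta+7w/\eta\le\eta/3$.

So $\mathbb P(H\le k_0)\le\eta$ on average over $s$, and hence for some fixed $s$. □

Taking $\eta=\frac12$ gives the following bound on the expected cost.

**Corollary 7** *If $p\ge2$ and $\epsilon\le(8\cdot10^5n)^{-1}$, then*

$$N(\epsilon)\ge\frac1{12p}\,\big(8\cdot10^5\,n\,d\,\epsilon\big)^{-(p-1)}.$$

## 4 Algorithms attaining the exponent

In this section $\theta=\|[g]_+\|_\infty$, which is convex and 1-Lipschitz. We fix a solution $x^*$ of (1).

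### 4.1 Boxes

For $p=n$ it is enough to combine the centred boxes of ARS [1] with the geometric pruning marks of [15], provided both are drawn with suitable probabilities. Put $J=\lceil\log_2(1/\epsilon)\rceil$ and $\mu_j=2^j\epsilon$ for $0\le j\le J$. Pruning retains a point $z_j$ minimizing $f$ over the undominated points with $\theta\le\mu_j$, whenever there is one. By induction, $f(z_j)$ is the least objective value among all samples so far with $\theta\le\mu_j$. The point $z_J$ always exists, because $\theta\le1$ on $\Omega$.

**Algorithm 2** *One iteration of the box method.*

1. Independently draw $i\ge0$ with probability $2^{-i-1}$, and $j\ge1$ with probability $1/(j(j+1))$.
2. Set $c=z_j$ if this point is defined, and $c=z_J$ otherwise.
3. Sample from $\Omega\cap(c+2^{-i}[-1,1]^n)$, then update and prune the filter.

**Theorem 8** *Let $n\ge2$. On every problem in $\mathcal C_n$, and from any starting point, Algorithm 2 has $\mathbb E[H]\le700\,(4/\epsilon)^{n-1}$.*

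*Proof* The function $\psi=\max\{f-f^*,\theta\}$ is convex and 1-Lipschitz, and $\psi(x^*)=0$. Say the run is in stage $j$ if the least sampled value of $\psi$ lies in $(\mu_{j-1},\mu_j]$. Once that value is at most $\mu_0$, the point $z_0$ is an $\epsilon$-solution. Until then the run is in one of the stages $1,\dots,J$, and the stage never increases.

In stage $j$, write $\mu=\mu_j$ and $c=z_j$. Then $\mu/2<\psi(c)\le\mu$, and so $D=\|c-x^*\|_\infty$ lies in $(\mu/2,1]$. Choose $h=2^{-i}\le1$ with $D\le h<2D$. The pair $(i,j)$ is drawn with probability $h/(2j(j+1))$, and its box $B$ contains $x^*$.

Put $\lambda=\mu/(8h)<\frac14$. For $0\le\xi\le\frac14$ the box

$$B_\xi=(1-\lambda)\big(x^*+\xi(c-x^*)\big)+\lambda B$$

lies in $B$. Since $\psi\le2h$ on $B$, convexity gives $\psi\le\mu/4+2h\lambda=\mu/2$ on $B_\xi$.

Take an axis along which $c$ and $x^*$ differ by $D$. As $\xi$ varies, a face of $B_\xi$ normal to this axis advances along it by $(1-\lambda)D/4\ge3h/32$. The corresponding side of $B$ has length at most $2h$. The boxes $B_\xi$ therefore cover a fraction at least $\frac3{64}\lambda^{n-1}$ of $B$. As $h^{2-n}\ge1$, each iteration ends stage $j$ with probability at least

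$$\frac{3}{128\,j(j+1)}\left(\frac{\mu_j}{8}\right)^{n-1}.$$

Adding the expected lengths of the stages gives

$$\mathbb E[H]\le\frac{128}{3}\left(\frac4\epsilon\right)^{n-1}\sum_{j\ge1}\frac{j(j+1)}{2^{j-1}}=\frac{2048}{3}\left(\frac4\epsilon\right)^{n-1}.\qquad\square$$

Corollary 7 with $p=n$ and $d=1$, together with Theorem 8, proves (2).

### 4.2 General blocks

For general $p$ we use cutting planes obtained from function values, an idea due to Nemirovski and Yudin [11]. The additional observation is that a $p$-block method can aim accurately enough for such cuts with $O(\epsilon^{-(p-1)})$ samples per target.

Rank points lexicographically by $\phi(x)$, where $\phi(x)=(0,f(x))$ if $\theta(x)\le\epsilon$, and $\phi(x)=(1,\theta(x))$ otherwise. Say $y$ *beats* $z$ if $\phi(y)<\phi(z)$. Convexity of $f$ and $\theta$ shows that each set $\{\phi\le\phi(z)\}$ is convex, and that for $0<\lambda\le1$

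$$\phi(y)<\phi(z)\ \text{ and }\ \phi(z')\le\phi(z)\quad\Longrightarrow\quad\phi\big(\lambda y+(1-\lambda)z'\big)<\phi(z). \tag{7}$$

The filter holds one point $c$, which minimizes $\phi$ over all samples so far. Ties are broken in favour of an undominated point. This is allowed in Algorithm 1, since a point never beats one which dominates it. Put $\lambda=(6n)^{-2}$ and $\alpha=\lambda/6$. Fix a finite subset $\mathcal A$ of the Euclidean unit sphere which has a point within $\alpha$ of every unit vector.

**Algorithm 3** *The block method.* Start from any point with $G=\Omega$, and repeat the following round.

1. Choose affine coordinates in which $G$ contains the ball of radius $6$ about the origin and lies in the ball of radius $6n$. John's theorem [8] provides such coordinates for every convex body. Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to them.
2. Take each target $v\in\mathcal A$ in turn. Sample from the product of the $p$ segments which join the blocks of the current $c$ to the blocks of $v$, in the original coordinates. Repeat until a sample $x_v$ satisfies $|x_v-v|\le\alpha$.
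3. Let $z$ maximize $\phi$ over the points $x_v$. Replace $G$ by $\{y\in G:\langle z,y\rangle\le2\}$.

**Theorem 9** *Let $1\le p\le n$. There is a constant $A_n$, depending only on $n$, such that on every problem in $\mathcal C_n$ Algorithm 3 has*

$$\mathbb E[H]\le A_n\,\epsilon^{-(p-1)}\big(1+\log(1/\epsilon)\big).$$

*Proof* We first show that $G$ always contains every point which beats $c$. This holds initially, and is preserved when $c$ improves. Consider step 3. Every unit vector is within $2\alpha$ of some $x_v$, so the convex hull of the $x_v$ contains the ball of radius $1-2\alpha$. Hence $\phi\le\phi(z)$ on that ball.

Let $y\in G$ beat $c$. Then $y$ beats $z$, and (7) shows that $(z-\lambda y)/(1-\lambda)$ is outside the ball. Therefore

$$|z-\lambda y|^2>(1-2\lambda)(1-2\alpha)^2.$$

Since $|z|\le1+\alpha$ and $\lambda^2|y|^2\le\lambda$, it follows that

$$2\lambda\langle z,y\rangle<(1+\alpha)^2-(1-2\alpha)^2+3\lambda\le6\alpha+3\lambda=4\lambda.$$

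So $y$ survives the cut, as claimed.

Before time $H$ every $\epsilon$-solution beats $c$, and so $G$ contains the cube $S$ in (3). By (7), every point other than $c$ on the segment from $x^*$ to $c$ beats $c$. As $G$ is closed, it also contains $c$.

Since $|z|\ge\frac23$, each cut removes the open ball of radius $\frac32$ centred at $\frac92z/|z|$. This is a fraction at least $(4n)^{-n}$ of $G$. The volume of $S$ is $\epsilon^n$ times that of $\Omega$, so at most $1+n(4n)^n\log(1/\epsilon)$ rounds begin before time $H$.

It remains to bound the cost of a target before time $H$. We have $|v-c|\le12n$. Also $S\subseteq G$ implies $|e|\le12n\|e\|_\infty/\epsilon$ for every displacement $e$, where the infinity norm is taken in the original coordinates. Block $j$ of a sample $x$ lies a fraction $\xi_j$ of the way from $c$ to $v$, where $\xi_1,\dots,\xi_p$ are independent and uniform on $[0,1]$. Comparing $x$ with $c+\xi_1(v-c)$ gives

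$$|x-v|\le12n(1-\xi_1)+\frac{12n}{\epsilon}\max_j|\xi_j-\xi_1|.$$

Put $\beta=\alpha/(24n)$. The right side is at most $\alpha$ if $\xi_1\ge1-\beta$ and $\xi_j\in[\xi_1-\beta\epsilon,\xi_1]$ for all $j\ge2$. This event has probability $\beta^p\epsilon^{p-1}$. Each round thus uses at most $|\mathcal A|\beta^{-n}\epsilon^{-(p-1)}$ samples up to time $H$, on average. Multiplying by the number of rounds gives the result. □

## 5 Consequences for existing methods

F-OSCARS is an instance of Algorithm 1 with $p=n$. It remains one if any number of faces are cut, at any depths which leave the control point in the box. The rules for resetting boxes, selecting control points and pruning can also be changed freely. With $\epsilon=(1.6\cdot10^6n)^{-1}$, Theorem 6 gives each such variant a convex piecewise linear problem on which $H>2^{n-1}/(6n)$ with probability at least one half. Cutting more faces, as suggested in [15], does shrink a box in fewer iterations. It cannot give a worst case cost polynomial in $n$ and $1/\epsilon$.

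The bound also holds without general constraints. Take the objective $\max\{f_s,g_s\}$ and $g=0$. Lemma 3(a) then holds for the objective, and parts (b) and (c) are unchanged, so the same proof applies. This covers ARS and OSCARS without restarts.

Uniform sampling is less of a restriction than it appears. Khinchine's theorem [2] states that a real random variable is unimodal about zero exactly when it is distributed as $\xi Z$, with $\xi$ uniform on $[0,1]$ and independent of $Z$. A step from $c$ with independent components, each unimodal about zero, is therefore a uniform draw from a random box with a corner at $c$. If the step is redrawn until it lands in $\Omega$, its law is still a mixture of uniform laws on boxes containing $c$. Theorem 6 with $p=n$ thus covers Gaussian and Cauchy steps with arbitrary coordinate-wise scales, and steps in random subsets of the coordinates. With this treatment of the bounds, it applies to the (1+1) evolution strategy under every rule for adapting a diagonal covariance matrix.

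The hard problem depends on $\epsilon$ and on the method, so Theorem 6 is not an asymptotic rate for one fixed problem. Its constants are crude, and it makes no prediction about the test problems of [15].

## 6 Conclusion

On convex Lipschitz problems in fixed dimension $n\ge2$, filter methods which sample from boxes around filter points have optimal worst case cost of order $\epsilon^{-(n-1)}$. Correlating the coordinates within $p$ blocks lowers the exponent to exactly $p-1$, and a single block allows logarithmic cost. A better exponent than that of Algorithm 2 therefore requires leaving the class of box methods, for instance by correlating coordinates or by using dominated control points. We have not determined whether the logarithm in Theorem 9 is necessary for $2\le p<n$, or whether the factor $n$ inside the power on the left of (2) can be removed.

## References

1. Appel, M.J., Labarre, R., Radulović, D.: On accelerated random search. SIAM J. Optim. **14**, 708–731 (2003)
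2. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press, Boston (1988)
3. Doerr, C., Lengler, J.: Introducing elitist black-box models: when does elitist selection weaken the performance of evolutionary algorithms? arXiv:1508.06802 (2015)
4. Fletcher, R., Leyffer, S.: Nonlinear programming without a penalty function. Math. Program. **91**, 239–269 (2002)
5. Glasmachers, T.: Global convergence of the (1+1) evolution strategy. arXiv:1706.02887 (2017)
6. Golovin, D., Karro, J., Kochanski, G., Lee, C., Song, X., Zhang, Q.: Gradientless descent: high-dimensional zeroth-order optimization. arXiv:1911.06317 (2019)
7. Huang, C., Zhang, Z.: Non-convergence analysis of probabilistic direct search. arXiv:2606.01320 (2026)
8. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)
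9. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
10. Kolda, T.G., Lewis, R.M., Torczon, V.: Optimization by direct search: new perspectives on some classical and modern methods. SIAM Rev. **45**, 385–482 (2003)
11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. **17**, 527–566 (2017)
13. Patel, N.R., Smith, R.L., Zabinsky, Z.B.: Pure adaptive search in Monte Carlo optimization. Math. Program. **43**, 317–328 (1989)
14. Price, C.J., Reale, M., Robertson, B.L.: One side cut accelerated random search. Optim. Lett. **8**, 1137–1148 (2014)
15. Price, C.J., Reale, M., Robertson, B.L.: Stochastic filter methods for generally constrained global optimization. J. Glob. Optim. (2015). doi:10.1007/s10898-015-0388-y
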